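# Worst-case Krylov subspace residuals and restart times for second order differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, in exact arithmetic, the residuals of $m$-step Krylov subspace approximations to the two trigonometric matrix functions that solve $y''=-Ay+g$. For matrices with numerical range in a compact convex set, we bound the residual by a series in differentiated Faber polynomials, with an optimal absolute constant and no factor $\|A\|$. For symmetric matrices with spectrum in a given interval, we find the worst-case residual exactly, for every time $t$ and every $m$: it is a weighted best polynomial approximation error. For spectrum in $[0,1]$ and a unit starting vector, we remove the restriction $t\le1$ from the explicit estimates of Botchev, Knizhnerman and Schweitzer, and lower their constants $16$ and $128/15$ to the optimal values $1$ and $2$. In the same setting, with fixed tolerance and $m\to\infty$, we determine the first two asymptotic terms of the largest time step that one cycle of residual-time restarting is guaranteed to reach.

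## 1. Introduction

Semi-discretized wave equations lead to large systems of second order ordinary differential equations (ODEs), whose solutions involve trigonometric matrix functions. Krylov subspace methods are a standard tool for applying such functions to a vector; see [4, 11, 15] and the survey [5]. Their accuracy is conveniently monitored by the residual with respect to the ODE [7]. In residual-time (RT) restarting [8], a cycle of $m$ Krylov steps is used for as long a time as the residual stays below a tolerance. The cost of the method therefore depends on how the residual grows with $t$.

Botchev, Knizhnerman and Schweitzer [9] carried RT restarting over to second order ODEs. They bounded the residual by $2\|A\|$ times the tail of a Faber series and derived explicit estimates for symmetric matrices with spectrum in $[0,1]$ and $t\le1$. To our knowledge, their estimates have not been sharpened for these functions. The related bounds in [8, 19] follow the same pattern: the residual is the product of a subdiagonal Arnoldi coefficient and a corner entry of a matrix function, and the two factors are bounded separately. The recent proofs of Crouzeix's conjecture [17, 18] allow the second factor to be bounded by a best approximation error, but they leave this separation in place.

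Our aim is to estimate the product as a whole. This gives three results.

1. For any compact convex enclosure of the numerical range, Theorem 3.2 gives a new series estimate with an optimal constant. It implies the estimate of [9] when the numerical range is an ellipse, a disk or a segment.
2. For symmetric matrices with spectrum in $[a,b]$, Theorem 3.5 gives the exact worst-case residual and a matrix that attains it. No bound that uses only $a$, $b$, $m$ and $t$ can be smaller.
3. For spectrum in $[0,1]$, and also for thin ellipses around this interval, Theorem 4.2 gives the asymptotics of the worst-case residual for $t=2m+O(m^{1/3})$. For the sine-type function on $[0,1]$, the earlier a priori bounds diverge there at least like $m^{1/3}$, whereas the true value stays below one. Theorem 4.4 deduces the guaranteed restart time in the symmetric case.

Several ingredients are known. That convergence sets in near $m=t\sqrt{\|A\|}/2$ can already be read from the Bessel series in [9, 11]. Our positivity argument extends Beckermann's proof that Faber polynomials of a matrix have norm at most two [3]; it uses the principal pivot transform [22]. Alternation points were used to construct worst cases for the *error* in [2, 14], and our extremal matrix is completed as in Golub's construction of Gauss–Lobatto rules [13]. The link between Hankel norms and real best approximation comes from the Carathéodory–Fejér method [12]. Passage from Bessel functions to the Airy operator of [21] is familiar from [6]. Margins of order $m^{1/3}(\ln m)^{2/3}$ occur for a different approximation problem in [10].

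Section 2 fixes the setting, Section 3 contains the estimates for finite $m$, and Section 4 treats large restart lengths. Conclusions follow in Section 5, and two technical proofs are placed in the appendix.

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $W(A)$ for the numerical range. The polynomials of degree at most $k$ form the space $\Pi_k$, with $\Pi_{-1}=\{0\}$.

## 2. Krylov subspace residuals for second order ODEs

### 2.1. Problem setting

Let $A\in\mathbb C^{n\times n}$. The problem $y''=-Ay+g$, $y(0)=u$, $y'(0)=v$ has the solution
$$
y(t)=u+f_\psi(A;t)(g-Au)+f_\sigma(A;t)v,
$$
where
$$
f_\sigma(z;t)=\frac{\sin(t\sqrt z)}{\sqrt z},\qquad
f_\psi(z;t)=\frac{1-\cos(t\sqrt z)}{z}=\int_0^tf_\sigma(z;s)\,ds .\tag{2.1}
$$
Both functions are entire in $z$. Each of the two actions is approximated in its own Krylov subspace. As in [9, Section 3], the starting vector $v_1$ is normalized to have norm one.

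### 2.2. The residual and its known estimates

After $m\ge1$ Arnoldi steps we have
$$
AV_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^T,
$$
and $f(A;t)v_1$ is approximated by $y_m(t)=V_mf(H_m;t)e_1$. The residual is $r_m^{(\sigma)}=-Ay_m-y_m''$ for $f=f_\sigma$, and $r_m^{(\psi)}=-Ay_m+v_1-y_m''$ for $f=f_\psi$. We omit the labels $\sigma,\psi$ in statements that apply to both. Substitution gives
$$
r_m(t)=-\beta_m[f(\cdot\,;t)]\,v_{m+1},\qquad
\beta_m[f]:=h_{m+1,m}\,e_m^Tf(H_m)e_1 .\tag{2.2}
$$
If the process breaks down at or before step $m$, the approximation is exact and we put $\beta_m=0$. The proofs disregard this trivial case. Since $H_m$ is upper Hessenberg,
$$
\beta_m[q]=0\quad(q\in\Pi_{m-2}),\qquad
\beta_m[z^{m-1}]=\gamma_m:=\prod_{j=1}^mh_{j+1,j}.\tag{2.3}
$$

Let $f_j(t)$ be the Faber coefficients of $f(\cdot\,;t)$ on $W(A)$. Propositions 3.1 and 3.3 of [9] state that
$$
\|r_m(t)\|\le2\|A\|\sum_{j\ge m-1}|f_j(t)| .\tag{2.4}
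$$
For symmetric $A$ with spectrum in $[0,1]$, $m\ge2$ and $t\le1$, Propositions 3.5 and 3.7 of [9] give
$$
\|r_m^{(\sigma)}(t)\|\le16\,\frac{(t/2)^{2m-1}}{(2m-1)!},\qquad
\|r_m^{(\psi)}(t)\|\le\frac{128}{15}\,\frac{(t/2)^{2m}}{(2m)!}.\tag{2.5}
$$

For a compact convex set $K$, we define the *worst-case residual*
$$
R_m(f;K)=\sup\{|\beta_m[f]|:\ W(A)\subseteq K,\ \|v_1\|=1\},
$$
where matrices of all sizes are admitted. For the functions (2.1) we write $R_m(t;K)$. If $K$ is a real interval, the supremum is over Hermitian matrices with spectrum in $K$.

## 3. Analysis of the worst-case residual

### 3.1. Estimates in terms of differentiated Faber polynomials

Let $K$ be compact and convex, with more than one point. Let
$$
\Psi(w)=cw+c_0+c_1w^{-1}+\cdots,\qquad c>0,
$$
map $|w|>1$ conformally onto $\mathbb C\setminus K$, so that $c$ is the capacity of $K$. We use two standard facts [3, 20]. First, the level curves of $\Psi$ are convex, and hence
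$$
\operatorname{Re}\frac{\Psi(w)-z}{w\Psi'(w)}>0\qquad(z\in K,\ |w|>1).\tag{3.1}
$$
Second, if $\Phi_j$ are the Faber polynomials of $K$, then
$$
\frac1{\Psi(w)-z}=\sum_{j\ge1}G_j(z)w^{-j},\qquad G_j=\frac{\Phi_j'}{j}\qquad(z\in K,\ |w|>1).\tag{3.2}
$$
The polynomial $G_j$ has degree $j-1$ and leading coefficient $c^{-j}$. For entire $f$, Cauchy's formula and (3.2) give
$$
f=\sum_{j\ge1}d_jG_j,\qquad
d_j=\frac1{2\pi i}\oint_{|w|=2}f(\Psi(w))\Psi'(w)w^{-j}\,dw .\tag{3.3}
$$
Both expansions remain valid for matrix arguments with spectrum in $K$. The $d_j$ decay faster than any geometric sequence.

**Lemma 3.1.** *Let $W(A)\subseteq K$. For every polynomial $g(\zeta)=\sum_{j\ge0}g_j\zeta^j$,*
$$
\Big|\sum_{j\ge1}g_j\,\beta_m[G_j]\Big|\le2\max_{|\zeta|=1}|g(\zeta)| .
$$
*In particular, $|\beta_m[G_j]|\le2$ for all $j\ge1$.*

*Proof.* The matrix $B=V_{m+1}^HAV_{m+1}$ has numerical range in $K$. By (3.1),
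$$
Z(w)=\frac{\Psi(w)I-B}{w\Psi'(w)},\qquad|w|>1,
$$
has a positive semidefinite Hermitian part. Partition $Z$ into blocks of sizes $m$ and $1$. The block $Z_{11}$ is invertible, because the spectrum of $H_m$ lies in $K$. Consider the principal pivot transform
$$
M=\begin{bmatrix}Z_{11}^{-1}&-Z_{11}^{-1}Z_{12}\\ Z_{21}Z_{11}^{-1}&Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}\end{bmatrix}.
$$
If $M\binom xy=\binom us$, then $Z\binom uy=\binom xs$. Therefore
$$
\operatorname{Re}(x^Hu+\bar ys)=\operatorname{Re}(u^Hx+\bar ys)\ge0,
$$
so $M$ also has a positive semidefinite Hermitian part.

Since $Z(\infty)=I$, we can write $M(w)=I+\sum_{j\ge1}M_jw^{-j}$ for $|w|>1$. The lower left block is
$$
Z_{21}Z_{11}^{-1}=-h_{m+1,m}\,e_m^T(\Psi(w)I-H_m)^{-1}.
$$
Thus $e_{m+1}^TM_je_1=-\beta_m[G_j]$ by (3.2).

Fix $\tau>1$ and let $P(\theta)$ be the Hermitian part of $M(\tau e^{i\theta})$. It has mean value $I$, and
$$
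\frac1{2\pi}\int_0^{2\pi}g(e^{i\theta})P(\theta)\,d\theta=g_0I+\frac12\sum_{j\ge1}g_j\tau^{-j}M_j .
$$
Positive semidefiniteness gives $|P_{m+1,1}|\le\frac12(P_{1,1}+P_{m+1,m+1})$, and the right-hand side has mean value one. Taking the $(m+1,1)$ entry of the last identity and letting $\tau\to1$ proves the lemma. ∎

For a summable sequence $a=(a_k)_{k\ge0}$, let $\Gamma(a)=(a_{i+k})_{i,k\ge0}$ be the associated Hankel operator on $\ell^2$. Nehari's theorem [23] states that
$$
\|\Gamma(a)\|=\min\{\|b\|_\infty:\ b\in L^\infty(\{|\zeta|=1\}),\ \hat b(k)=a_k\text{ for }k\ge0\},\tag{3.4}
$$
where $\hat b(k)$ are the Fourier coefficients. In particular, $\|\Gamma(a)\|\le\sum|a_k|$.

**Theorem 3.2.** *Let $W(A)\subseteq K$, let $f$ be entire, and let $d_j$ be given by (3.3). Then, for every $m\ge1$,*
$$
|\beta_m[f]|\le2\sum_{j\ge m}|d_j|\tag{3.5}
$$
*and*
$$
|\beta_m[f]|\le2\,\|\Gamma(d_m,d_{m+1},\dots)\|+\frac2m\sum_{k\ge1}k\,|d_{m+k}| .\tag{3.6}
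$$
*For the functions (2.1), these are bounds on $\|r_m(t)\|$ for all $t\ge0$.*

*Proof.* By (2.3) and (3.3), $\beta_m[f]=\sum_{j\ge m}d_j\beta_m[G_j]$. Lemma 3.1 then gives (3.5).

For (3.6), let $b$ attain the minimum in (3.4) for $a_k=d_{m+k}$, and put
$$
g(\zeta)=\zeta^m\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)\hat b(k)\zeta^k .
$$
This is a polynomial. The sum is a Fejér mean of $b$, so $|g|\le\|b\|_\infty$ on the unit circle. Moreover, $|d_{m+k}-g_{m+k}|\le\frac km|d_{m+k}|$ for $k\ge0$. Since $\beta_m[G_j]=0$ for $j<m$,
$$
\beta_m[f]=\sum_{j\ge1}g_j\beta_m[G_j]+\sum_{j\ge m}(d_j-g_j)\beta_m[G_j].
$$
Applying Lemma 3.1 to both sums yields (3.6). ∎

**Remark 3.3.** If $K$ is an ellipse, a disk or a segment, then $\Psi(w)=cw+c_0+c_1/w$, and (3.3) gives $d_j=cf_{j-1}-c_1f_{j+1}$. The number $c+|c_1|$ is half the diameter of $K$, which is at most $\|A\|$ when $K=W(A)$. In these cases (3.5) implies (2.4), and it also retains the cancellation between $f_{j-1}$ and $f_{j+1}$. For other shapes we do not claim that (3.5) is always the smaller bound.

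The next estimate combines $\gamma_m\le2c^m$, which also follows from [3], with the divided difference argument used for the exponential in [16].

**Proposition 3.4.** *Let $W(A)\subseteq K$ and $\eta=\max_{z\in K}|\operatorname{Im}\sqrt z|$. For all $t\ge0$ and $m\ge1$,*
$$
\|r_m^{(\sigma)}(t)\|\le2c^m\frac{t^{2m-1}}{(2m-1)!}\cosh(t\eta),\qquad
\|r_m^{(\psi)}(t)\|\le2c^m\frac{t^{2m}}{(2m)!}\cosh(t\eta).
$$
*In particular, for Hermitian $A$ with spectrum in $[0,1]$,*
$$
\|r_m^{(\sigma)}(t)\|\le\frac{(t/2)^{2m-1}}{(2m-1)!},\qquad
\|r_m^{(\psi)}(t)\|\le2\,\frac{(t/2)^{2m}}{(2m)!}.\tag{3.7}
$$

*Proof.* Replace $f$ by its Hermite interpolant at the eigenvalues $\theta_i\in K$ of $H_m$. By (2.3), $\beta_m[f]=\gamma_mf[\theta_1,\dots,\theta_m]$. We have $\gamma_m=c^m\beta_m[G_m]\le2c^m$. The Hermite–Genocchi formula bounds the divided difference by $\max_K|f^{(m-1)}|/(m-1)!$.

Let $\mu_k$ be the probability measure on $[0,1]$ with density proportional to $(1-s^2)^k$. In Pochhammer notation, its moment of order $2l$ is $(1/2)_l/(k+3/2)_l$. Comparing Taylor coefficients gives
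$$
\frac{\partial_z^kf_\sigma(z;t)}{k!}
=\frac{(-1)^kt^{2k+1}}{(2k+1)!}\sum_{l\ge0}\frac{(-t^2z/4)^l}{l!\,(k+3/2)_l}
=\frac{(-1)^kt^{2k+1}}{(2k+1)!}\int_0^1\cos(ts\sqrt z)\,d\mu_k(s).
$$
On $K$ the integral has modulus at most $\cosh(t\eta)$. Taking $k=m-1$ proves the first estimate, and the second follows by integration in $t$, using (2.1). For $K=[0,1]$ we have $c=1/4$ and $\eta=0$. ∎

### 3.2. The symmetric case

On an interval the worst case can be found exactly.

**Theorem 3.5.** *Let $a<b$, let $f$ be real and continuous on $[a,b]$, and put $\omega(z)=\sqrt{(z-a)(b-z)}$. For every $m\ge1$,*
$$
R_m(f;[a,b])=\min_{q\in\Pi_{m-2}}\ \max_{a\le z\le b}\ \omega(z)\,|f(z)-q(z)| .\tag{3.8}
$$
*The worst case is attained by a real symmetric tridiagonal matrix of order $m+1$, with $v_1=e_1$.*

*Proof.* Let $E$ be the right-hand side of (3.8), and let $q$ be a real minimizer.

*Upper bound.* The matrix $B=V_{m+1}^HAV_{m+1}$ is real, symmetric and tridiagonal, with spectrum in $[a,b]$. Hence $(B-aI)(bI-B)$ is positive semidefinite, and so is its leading $m\times m$ block,
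$$
(H_m-aI)(bI-H_m)-h_{m+1,m}^2e_me_m^T .
$$
This means that $h_{m+1,m}|e_m^Tx|\le\|\omega(H_m)x\|$ for all $x$. Taking $x=(f-q)(H_m)e_1$ and using (2.3), we obtain $|\beta_m[f]|\le E$.

*Lower bound.* We may assume $E>0$. The function $\omega|f-q|$ equals $E$ on a compact subset of $(a,b)$. On this set $f-q$ changes sign at least $m-1$ times. Otherwise some polynomial in $\Pi_{m-2}$ would have the same signs there, and adding a small multiple of it to $q$ would reduce the maximum. Thus there are points $a<\theta_1<\dots<\theta_m<b$ at which $\omega(f-q)$ takes the values $\pm E$ alternately. Put
$$
p(z)=\prod_{i=1}^m(z-\theta_i),\quad \omega_i=\omega(\theta_i),\quad
S=\sum_{i=1}^m\frac1{\omega_i|p'(\theta_i)|},\quad
x_i=\frac1{\sqrt{S\omega_i|p'(\theta_i)|}} .
$$

The vector $x$ has norm one and no zero entries. The Lanczos process for $\Theta=\operatorname{diag}(\theta_i)$ and $x$ therefore gives an orthogonal matrix $Q$ with $Qe_1=x$, such that $H=Q^T\Theta Q$ is tridiagonal with positive subdiagonal. Let $\gamma$ be the product of the subdiagonal entries, with $\gamma=1$ if $m=1$, and let $y=Qe_m$.

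The $i$th Lagrange polynomial $\ell_i$ for the nodes $\theta_1,\dots,\theta_m$ has leading coefficient $1/p'(\theta_i)$. Hence
$$
x_iy_i=e_m^T\ell_i(H)e_1=\frac{\gamma}{p'(\theta_i)},\qquad |y_i|=\gamma S\omega_ix_i .
$$
With $h=1/(\gamma S)$ it follows that $h^2\sum_iy_i^2/\omega_i^2=1$. Because $\frac1{z-a}+\frac1{b-z}=\frac{b-a}{\omega(z)^2}$, we can define
$$
\alpha=a+h^2\sum_i\frac{y_i^2}{\theta_i-a}=b-h^2\sum_i\frac{y_i^2}{b-\theta_i},\qquad
A=\begin{bmatrix}H&he_m\\ he_m^T&\alpha\end{bmatrix}.
$$
The leading $m\times m$ blocks of $A-aI$ and $bI-A$ are positive definite, and both Schur complements vanish. So the spectrum of $A$ lies in $[a,b]$.

Starting from $e_1$, the Lanczos process for $A$ returns $H_m=H$ and $h_{m+1,m}=h$. Since the numbers $p'(\theta_i)$ alternate in sign,
$$
|\beta_m[f]|=h\Big|\sum_ix_iy_i\,(f-q)(\theta_i)\Big|
=\frac1S\Big|\sum_i\frac{(f-q)(\theta_i)}{p'(\theta_i)}\Big|=E .\qquad∎
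$$

**Remark 3.6.** The choice $a=0$, $b=\|A\|$, $q=0$ shows that $\|r_m^{(\sigma)}(t)\|\le\sqrt{\|A\|}$ for every Hermitian positive semidefinite $A$ and all $t$ and $m$.

Lower bounds on an interval carry over to nonsymmetric matrices. Let $\Psi_1(w)=\frac12+\frac14(w+w^{-1})$ be the conformal map for $[0,1]$. For $\kappa\ge1$, let $\mathcal E_\kappa$ be the filled ellipse with conformal map $\Psi_1(\kappa w)$. It has foci $0$ and $1$ and capacity $\kappa/4$, and $\mathcal E_1=[0,1]$.

**Lemma 3.7.** *For entire $f$ and $\kappa\ge1$, we have $R_m(f;\mathcal E_\kappa)\ge\kappa^mR_m(f;[0,1])$.*

*Proof.* Let $B=D+L+L^T$ be a Lanczos matrix of order $m+1$ with spectrum in $[0,1]$, where $D$ and $L$ are its diagonal and subdiagonal parts. With $\Delta=\operatorname{diag}(1,\kappa,\dots,\kappa^m)$, put
$$
B_\kappa=\Delta B\Delta^{-1}=D+\kappa L+\kappa^{-1}L^T .
$$
The Arnoldi vectors for $B_\kappa$ and $e_1$ are the coordinate vectors. Passing from $B$ to $B_\kappa$ therefore multiplies $\beta_m[f]$ by $\kappa^m$.

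It remains to show that $W(B_\kappa)\subseteq\mathcal E_\kappa$. For a unit vector $x$, write $x^HDx=\mu$ and $x^HLx=\ell e^{i\theta}$ with $\ell\ge0$. Replacing $x_k$ by $e^{ik\phi}x_k$ changes $\theta$ arbitrarily and preserves $\mu$ and $\ell$. Since $W(B)\subseteq[0,1]$, we get $0\le\mu-2\ell\le1-4\ell$. Consequently
$$
x^HB_\kappa x=4\ell\,\Psi_1(\kappa e^{i\theta})+(\mu-2\ell)
$$
is a convex combination of a point of $\mathcal E_\kappa$ and a point of $[0,1]$. ∎

### 3.3. Two-sided estimates in terms of Bessel functions

On $[0,1]$ put $z=\sin^2(\vartheta/2)$, $0\le\vartheta\le\pi$, so that $\omega(z)=\frac12\sin\vartheta$. By (3.2), $G_j(z)=4U_{j-1}(2z-1)$, where $U_k$ are the Chebyshev polynomials of the second kind. Hence
$$
\omega(z)G_j(z)=2(-1)^{j-1}\sin j\vartheta .\tag{3.9}
$$
The corresponding polynomials for $\mathcal E_\kappa$ are $\kappa^{-j}G_j$.

Since $\sin m\vartheta$ has $m$ alternation points, Theorem 3.5 gives $R_m(G_m;[0,1])=2$. By Lemma 3.7, *the constant $2$ in (3.5) is therefore attained for every $m$ and every $\mathcal E_\kappa$.*

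**Lemma 3.8.** *For the functions (2.1), $\omega(z)f(z;t)=\sum_{j\ge1}s_j(t)\sin j\vartheta$, where*
$$
s_j^{(\sigma)}(t)=J_{2j-1}(t)+J_{2j+1}(t),\qquad
s_j^{(\psi)}(t)=\int_0^ts_j^{(\sigma)}(\tau)\,d\tau=2J_{2j}(t)+4\sum_{l>j}J_{2l}(t).
$$
*For $K=\mathcal E_\kappa$, the coefficients (3.3) satisfy $2d_j=(-1)^{j-1}\kappa^js_j$.*

*Proof.* We have $\omega f_\sigma=\cos(\vartheta/2)\sin(t\sin(\vartheta/2))$. Inserting
$$
\sin(t\sin\phi)=2\sum_{l\ge0}J_{2l+1}(t)\sin(2l+1)\phi
$$
from [1, 9.1.43] gives $s_j^{(\sigma)}$. The formula for $s_j^{(\psi)}$ follows from (2.1) and $\int_0^tJ_\nu=2\sum_{l\ge0}J_{\nu+2l+1}(t)$ [1, 11.1.2]. The last assertion follows from (3.9). ∎

For a real summable sequence $a=(a_k)_{k\ge0}$, define
$$
E_m(a)=\min_{b_1,\dots,b_{m-1}\in\mathbb R}\ \max_\vartheta\Big|\sum_{k\ge0}a_k\sin(m+k)\vartheta+\sum_{j=1}^{m-1}b_j\sin j\vartheta\Big| .
$$
Theorem 3.5 and Lemma 3.8 say that
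$$
R_m(t;[0,1])=E_m\big(s_m(t),s_{m+1}(t),\dots\big).\tag{3.10}
$$
To evaluate this quantity we need two lemmas, which are proved in Appendix A.

**Lemma 3.9.** *If $\mu,\nu$ are integers with $\mu\ge\nu\ge t>0$, then*
$$
0<J_\mu(t)\le\frac{t}{\nu+\sqrt{\nu^2-t^2}}\,J_{\mu-1}(t).
$$
*Moreover, $J_\nu$ is nondecreasing on $[0,\nu]$.*

**Lemma 3.10.** *Let $a$ be real and summable, and let $N\ge0$ be an integer. Then*
$$
E_m(a)\ge\|\Gamma(a)\|-\frac N{2m}\sum_{k\le N}|a_k|-2\sum_{k>N}|a_k| .\tag{3.11}
$$
*If $a$ is also nonnegative and nonincreasing, then*
$$
E_m(a)\ge a_0-a_{2m}\qquad\text{and}\qquad E_m(a)\ge\tfrac12(N+1)a_{2N}.\tag{3.12}
$$

**Proposition 3.11.** *Let $0<t<2m$, $\varrho=t/(2m+\sqrt{4m^2-t^2})$ and $1\le\kappa<\varrho^{-2}$. For both functions (2.1),*
$$
(1-\varrho^{4m})\,\kappa^ms_m(t)\le R_m(t;\mathcal E_\kappa)\le\frac{\kappa^ms_m(t)}{1-\kappa\varrho^2}.\tag{3.13}
$$

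*Proof.* For $f_\sigma$, Lemma 3.9 with $\nu=2m$ gives
$$
0<s_{j+1}(t)\le\varrho^2s_j(t)\qquad(j\ge m).\tag{3.14}
$$
Since $\varrho$ increases with $t$, integration gives (3.14) for $f_\psi$ as well. The upper bound now follows from (3.5) and Lemma 3.8. The lower bound follows from Lemma 3.7, (3.10) and the first inequality in (3.12). ∎

For $\kappa=1$ and $t\le m$, the two bounds in (3.13) differ by less than 9%. As $t\to0$, they are asymptotic to the bounds of Proposition 3.4 for $K=\mathcal E_\kappa$. Thus the constants in (3.7) are optimal for every $m$.

## 4. Large restart lengths

### 4.1. The transition region

Let $\operatorname{Ai}$ be the Airy function and put $\operatorname{Ai}_1(x)=\int_x^\infty\operatorname{Ai}$. For $\xi\in\mathbb R$, let $\Lambda_\sigma(\xi)$ and $\Lambda_\psi(\xi)$ be the operator norms on $L^2(0,\infty)$ of the integral operators with kernels
$$
\operatorname{Ai}(\xi+x+y)\qquad\text{and}\qquad\operatorname{Ai}_1(\xi+x+y),
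$$
respectively. Both operators are nonzero and Hilbert–Schmidt. The number $\Lambda_\sigma(\xi)^2$ is the largest eigenvalue of the Airy kernel operator on $(\xi,\infty)$ studied in [21].

**Lemma 4.1.** *The function $\Lambda_\sigma$ is a continuous, strictly decreasing bijection from $\mathbb R$ onto $(0,1)$.*

*Proof.* In the Hilbert–Schmidt norm, the kernel depends continuously on $\xi$ and tends to zero as $\xi\to\infty$.

For a unit vector $u\in L^2(0,\infty)$, put $F(x)=\int_0^\infty\operatorname{Ai}(x+y)u(y)\,dy$. The image of $u$ under the operator has squared norm $\int_\xi^\infty|F|^2$. The Fourier transform of $\operatorname{Ai}$ has modulus one, so $\int_{\mathbb R}|F|^2=1$. Hence $\Lambda_\sigma\le1$, and $\Lambda_\sigma(\xi)\to1$ as $\xi\to-\infty$.

Finally, $F$ is entire and nonzero, so $\int_{\xi'}^\infty|F|^2>\int_\xi^\infty|F|^2$ for $\xi'<\xi$. Choosing $u$ to attain $\Lambda_\sigma(\xi)$ proves strict monotonicity. ∎

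We use two consequences of Olver's uniform expansion of Bessel functions [1, 9.3.35]. Let $m\to\infty$, $\nu=2m+O(m^{1/3})$ and $\nu-t=ym^{1/3}$. Then
$$
m^{1/3}J_\nu(t)=
\begin{cases}
\operatorname{Ai}(y)+o(1),&\text{uniformly for bounded }y,\\
\operatorname{Ai}(y)\,(1+o(1)),&\text{uniformly for }0\le y\le\ln m .
\end{cases}\tag{4.1}
$$

**Theorem 4.2.** *Let $t_m=2m-\xi_mm^{1/3}$ with $\xi_m\to\xi\in\mathbb R$. Let $\kappa_m\ge1$ satisfy $\kappa_m-1=o(m^{-1/3})$. Then, as $m\to\infty$,*
$$
\kappa_m^{-m}R_m^{(\sigma)}(t_m;\mathcal E_{\kappa_m})\to\Lambda_\sigma(\xi),\qquad
\kappa_m^{-m}m^{-1/3}R_m^{(\psi)}(t_m;\mathcal E_{\kappa_m})\to\Lambda_\psi(\xi).
$$
*In both cases the ratio of the bound (3.6) to the worst-case residual tends to one. The choice $\kappa_m=1$ gives the symmetric case.*

*Proof.* Put $\epsilon=2m^{-1/3}$. Below, $m$ is large and $C$ denotes constants independent of $m$.

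*Step 1: the coefficients.* For $\nu=\lceil t_m+m^{1/3}\rceil$, the factor in Lemma 3.9 equals
$$
\exp(-\operatorname{arcosh}(\nu/t_m))=\exp\big(-(1+o(1))m^{-1/3}\big).
$$
Using this for orders above $\nu$, and (4.1) for the other orders, we obtain
$$
|J_\mu(t_m)|\le C\epsilon\,e^{-(\mu-2m)\epsilon/4}\qquad(\mu\ge2m-1).\tag{4.2}
$$
For $f_\sigma$, put $a_k=s_{m+k}^{(\sigma)}(t_m)$ and $\mathcal A=\operatorname{Ai}$. For $f_\psi$, put $a_k=m^{-1/3}s_{m+k}^{(\psi)}(t_m)$ and $\mathcal A=\operatorname{Ai}_1$. In both cases, Lemma 3.8, (4.1) and (4.2) give
$$
|a_k|\le C\epsilon e^{-k\epsilon/2},\qquad
a_k/\epsilon\to\mathcal A(\xi+x)\quad\text{whenever }k\epsilon\to x .\tag{4.3}
$$
For $f_\psi$ the limit comes from
$$
a_k/\epsilon=J_{2m+2k}(t_m)+\epsilon\sum_{l>k}m^{1/3}J_{2m+2l}(t_m),
$$
where the Riemann sum converges by dominated convergence. Since $1\le\kappa_m\le e^{o(\epsilon)}$, the sequence $\tilde a_k=\kappa_m^ka_k$ satisfies (4.3) too, with $e^{-k\epsilon/4}$ in the bound.

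*Step 2: the Hankel norms.* The norm of $\Gamma(a)$ equals that of the integral operator on $L^2(0,\infty)$ with kernel
$$
\epsilon^{-1}a_{\lfloor x/\epsilon\rfloor+\lfloor y/\epsilon\rfloor}.
$$
By (4.3) and dominated convergence, this kernel tends to $\mathcal A(\xi+x+y)$ in $L^2((0,\infty)^2)$. The same holds for $\tilde a$. Thus $\|\Gamma(a)\|$ and $\|\Gamma(\tilde a)\|$ both tend to $\Lambda(\xi)$.

*Step 3: the two bounds.* Let $X_m$ be the normalized worst-case residual in the statement. The alternating signs in Lemma 3.8 do not affect Hankel norms, so (3.6) gives
$$
X_m\le\|\Gamma(\tilde a)\|+\frac1m\sum_kk|\tilde a_k|=\|\Gamma(\tilde a)\|+O(m^{-2/3}).
$$
Lemma 3.7 and (3.10) give $X_m\ge E_m(a)$. Applying (3.11) with $N=\lfloor m^{1/2}\rfloor$ and using (4.3), we find
$$
X_m\ge\|\Gamma(a)\|-O(m^{-1/2}).
$$
Both bounds tend to $\Lambda(\xi)>0$. ∎

**Remark 4.3.** Consider $f_\sigma$ on $[0,1]$ at the times $t_m$. By [9, Lemma 3.4], its Faber coefficients are $f_j=2(-1)^j\sum_{l\ge j}J_{2l+1}(t_m)$. Steps 1 and 2 apply to the sequence $\epsilon(-1)^{m-1+k}f_{m-1+k}$, with $\mathcal A=\operatorname{Ai}_1$. They show that
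$$
\|\Gamma(f_{m-1},f_m,\dots)\|\sim\tfrac12m^{1/3}\Lambda_\psi(\xi).
$$
For $j\ge m-1$ and $q\in\Pi_{m-2}$, the $f_j$ are Fourier coefficients of $(f_\sigma-q)\circ\Psi_1$. By (3.4), this Hankel norm is therefore a lower bound for both
$$
\sum_{j\ge m-1}|f_j|\qquad\text{and}\qquad\min_{q\in\Pi_{m-2}}\max_{[0,1]}|f_\sigma-q| .
$$
So, for $W(A)=[0,1]$, the bound (2.4) grows at least like $m^{1/3}$. The same is true of the bound $2\|A\|\min_q\max_{W(A)}|f_\sigma-q|$ supplied by [17, 18]. The worst-case residual, in contrast, tends to $\Lambda_\sigma(\xi)<1$.

### 4.2. The guaranteed restart time

For $\mathtt{tol}>0$, define
$$
\delta_m(\mathtt{tol})=\sup\{\delta\ge0:\ R_m(t;[0,1])\le\mathtt{tol}\ \text{ for all }0\le t\le\delta\}.
$$
A step of this length passes the RT residual test for every Hermitian matrix with spectrum in $[0,1]$ and every unit starting vector. By Theorem 3.5, any longer step fails the test for some real symmetric matrix of order $m+1$ with spectrum in $[0,1]$.

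**Theorem 4.4.** *Fix $\mathtt{tol}\in(0,1)$, and let $\xi_*$ be the unique solution of $\Lambda_\sigma(\xi_*)=\mathtt{tol}$. As $m\to\infty$,*
$$
\delta_m^{(\sigma)}(\mathtt{tol})=2m-(\xi_*+o(1))\,m^{1/3},\tag{4.4}
$$
$$
\delta_m^{(\psi)}(\mathtt{tol})=2m-(1+o(1))\big(\tfrac12\ln m\big)^{2/3}m^{1/3}.\tag{4.5}
$$

*Proof.* We write $R_m(t)$ for $R_m(t;[0,1])$ and put $t(\xi)=2m-\xi m^{1/3}$.

For (4.4), let $\xi'<\xi_*<\xi''$. Theorem 4.2 gives $R_m^{(\sigma)}(t(\xi'))>\mathtt{tol}$ for large $m$, so $\delta_m^{(\sigma)}\le t(\xi')$.

Now choose $X>\max\{\xi'',0\}$ with $\operatorname{Ai}_1(X)<\mathtt{tol}$. Theorem 4.2 allows arbitrary convergent sequences $\xi_m$, so its convergence is uniform for $\xi\in[\xi'',X]$. Hence $R_m^{(\sigma)}<\mathtt{tol}$ on $[t(X),t(\xi'')]$ for large $m$. For $t\le t(X)$, we use (3.5), the monotonicity in Lemma 3.9, and (4.3):
$$
R_m^{(\sigma)}(t)\le\sum_{j\ge m}s_j^{(\sigma)}(t(X))\longrightarrow\operatorname{Ai}_1(X)<\mathtt{tol}.
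$$
Thus $\delta_m^{(\sigma)}\ge t(\xi'')$ for large $m$, which proves (4.4).

For (4.5), fix $p>0$ and put $T=t\big((p\ln m)^{2/3}\big)$. Since $\ln\operatorname{Ai}(y)\sim-\frac23y^{3/2}$ as $y\to\infty$, (4.1) gives
$$
J_\nu(T)=m^{-1/3-2p/3+o(1)}\qquad\text{uniformly for }2m\le\nu\le2m+6m^{1/3}.
$$
At time $T$, the number $\varrho$ of Proposition 3.11 satisfies $1-\varrho^2=m^{-1/3+o(1)}$. For $j\ge m$, the functions $s_j^{(\psi)}$ increase on $[0,T]$. Therefore (3.5), (3.14) and Lemma 3.9 yield, for all $t\le T$,
$$
R_m^{(\psi)}(t)\le\frac{s_m^{(\psi)}(T)}{1-\varrho^2}\le\frac{4J_{2m}(T)}{(1-\varrho^2)^2}=m^{(1-2p)/3+o(1)} .
$$
In the other direction, take $N=\lfloor m^{1/3}\rfloor$. Lemmas 3.8 and 3.9 give $s_{m+2N}^{(\psi)}(T)\ge4NJ_{2m+6N}(T)$. The second inequality in (3.12) then shows that
$$
R_m^{(\psi)}(T)\ge2N^2J_{2m+6N}(T)=m^{(1-2p)/3+o(1)} .
$$
For large $m$, we conclude that $\delta_m^{(\psi)}\ge T$ if $p>\frac12$ and $\delta_m^{(\psi)}\le T$ if $p<\frac12$. This proves (4.5). ∎

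**Remark 4.5.** For spectrum in $[0,b]$, rescaling in (2.2) gives the guaranteed steps $b^{-1/2}\delta_m^{(\sigma)}(\mathtt{tol}/\sqrt b)$ and $b^{-1/2}\delta_m^{(\psi)}(\mathtt{tol})$. These statements concern one cycle, with the tolerance taken relative to its starting vector. We do not claim that one matrix realizes the worst case in all successive cycles.

## 5. Conclusions

1. Estimating the residual as a whole leads to a series in differentiated Faber polynomials. The resulting bound holds for every compact convex enclosure of the numerical range, and its constant is attained on the ellipses $\mathcal E_\kappa$.
2. For symmetric matrices with spectrum in a given interval, (3.8) is the exact worst-case residual for all $t$ and $m$. On $[0,1]$, the estimates (2.5) hold for all $t$ with the optimal constants $1$ and $2$.
3. For spectrum in $[0,1]$ and fixed tolerance, the guaranteed RT step is given asymptotically by (4.4) and (4.5). For large $m$, the function $f_\psi$ imposes the shorter step.

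The exact worst-case residual for a general convex set remains open. So does the effect of rounding errors on these bounds.

## Appendix A. Proofs of Lemmas 3.9 and 3.10

*Proof of Lemma 3.9.* Put $\lambda=t/(\nu+\sqrt{\nu^2-t^2})\le1$, so that $\lambda+1/\lambda=2\nu/t$. For fixed $t$ we have $J_\mu(t)\sim(t/2)^\mu/\mu!$, so the assertion holds for all large $\mu$. Suppose that it holds for $\mu+1$, where $\mu\ge\nu$. Then $J_\mu(t)>0$, and the three-term recurrence gives
$$
\frac{J_{\mu-1}(t)}{J_\mu(t)}=\frac{2\mu}t-\frac{J_{\mu+1}(t)}{J_\mu(t)}\ge\frac{2\nu}t-\lambda=\frac1\lambda .
$$
Downward induction proves the first claim. The second follows from $2J_\nu'=J_{\nu-1}-J_{\nu+1}$. ∎

*Proof of Lemma 3.10.* Let $e(\vartheta)$ be the sine series that attains the minimum defining $E_m(a)$.

To prove (3.11), put $p=m+N$ and let $T$ be the truncation of $e$ at frequency $p$. Then
$$
\|T\|_\infty\le E_m(a)+\sum_{k>N}|a_k|.
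$$
The Bernstein–Szegő inequality [24, Chapter 4] states that $T'^2+p^2T^2\le p^2\|T\|_\infty^2$ for every real trigonometric polynomial of degree at most $p$. Hence
$$
b(e^{i\vartheta})=e^{-im\vartheta}\big(T'(\vartheta)/p+iT(\vartheta)\big)
$$
satisfies $\|b\|_\infty\le\|T\|_\infty$. Its Fourier coefficients are $\hat b(k)=\big(1-\frac{N-k}{2p}\big)a_k$ for $0\le k\le N$, and $\hat b(k)=0$ for $k>N$. By (3.4),
$$
\|\Gamma(a)\|\le\|T\|_\infty+\sum_{k\ge0}|a_k-\hat b(k)|
\le E_m(a)+\frac N{2m}\sum_{k\le N}|a_k|+2\sum_{k>N}|a_k| .
$$

For the first inequality in (3.12), consider the functional
$$
e\mapsto\frac1m\sum_{k=1}^m(-1)^{k-1}e\Big(\frac{(2k-1)\pi}{2m}\Big).
$$
It has norm one. It maps $\sin j\vartheta$ to $(-1)^l$ if $j=(2l+1)m$, and to zero otherwise. Thus
$$
E_m(a)\ge\sum_{l\ge0}(-1)^la_{2lm}\ge a_0-a_{2m}.
$$

For the second inequality, let $F_N(\vartheta)=\sum_{|k|\le N}\big(1-\frac{|k|}{N+1}\big)e^{ik\vartheta}$ be the Fejér kernel, which is nonnegative and has mean value one. Then
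$$
2E_m(a)\ge\frac1\pi\int_{-\pi}^{\pi}e(\vartheta)\sin\big((m+N)\vartheta\big)F_N(\vartheta)\,d\vartheta
=\sum_{|k|\le N}\Big(1-\frac{|k|}{N+1}\Big)a_{N+k}\ge(N+1)a_{2N}.\qquad∎
$$
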